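# What a Third Input Is Worth: An Ordinal Approach to Fan-in in Monotone Real Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

A monotone real circuit combines numbers using arbitrary non-decreasing gates. Hrubeš and Pudlák showed that, for Boolean functions of $n$ variables, gates with $k$ inputs can be replaced by gates with two inputs at the price of a factor $O(n^{k-2})$ in size. Their theorem leaves open whether any factor growing with $n$ is needed.

We prove that a factor $\Omega((n/\log n)^{\lfloor (k-1)/2\rfloor})$ is needed for every fixed $k\ge3$. For $k=3$ this matches their bound up to one logarithm. For example, some Boolean function has a circuit of linear size with three-input gates, but needs $\Omega(n^2/\log^2 n)$ two-input gates. We also show that fan-in gives an infinite hierarchy, and that a polynomial simulation by two-input gates exists exactly when the fan-in is bounded. The proof loosely resembles an ordinal argument, used by Kitch and Shah to study models of evaluator preferences, and applies to circuits of any depth.

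## 1 Introduction

Many procedures reach a decision by merging scores in stages. A committee may merge grades and test results into an academic score, merge letters and an interview into a personal score, and then merge the two. The natural requirement on each stage is that better inputs never give a worse output.

A network of such stages is a *monotone real circuit*. Each stage is a *gate*, and its number of inputs is its *fan-in*. Pudlák (1997) introduced this model to prove lower bounds for cutting planes proofs. There, an inference from $k$ premises becomes a gate of fan-in $k$. The standard definition takes $k=2$. We ask: *how much smaller can a circuit become when its gates may read more than two inputs?*

For Boolean gates and fixed $k$, the saving is only a constant factor, because there are finitely many gates. For real gates this argument is unavailable. Hrubeš (2013) and Filmus, Hrubeš and Lauria (2016) raised the issue by asking whether wide monotone gates decompose into two-input ones. Hrubeš and Pudlák (2018) then gave a simulation that multiplies the size by $O(n^{k-2})$ for Boolean functions of $n$ variables.

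Our subject is whether this polynomial cost is necessary. It would not be enough to find a gate with no decomposition, since a two-input circuit sees the individual bits and may compute the function in an unrelated way. We know of no earlier lower bound on the cost that grows with $n$, for any fixed $k$.

**Our approach.** Kitch and Shah (2026) prove that generalized additive models miss some monotone preference functions, whichever monotone link is used. They first discard numerical values and find a small table whose *order* the model cannot produce. They then interleave many copies of this table so that the errors add up.

Our proof has two loosely similar steps. Our table records which cells of a grid contain a point of a random set. Our copies are grids of different aspect ratios laid over the same set. The main ingredient is a rounding procedure that carries an ordinal argument through an entire circuit. After rounding, the comparisons made by the circuit have a description too short to specify any one of the tables. Yet rounding one gate damages only a bounded number of copies at a typical point. Hence the circuit needs about as many gates as there are copies.

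**Our contributions:**

*A lower bound for two-input gates.* We prove a lower bound for distinguishing the points of a set from the empty boxes of a given volume. In fixed dimension, it is proportional to the number of box shapes (Theorem 4.1).

*Separations between fan-ins.* One wide gate can treat many shapes at once. This has three consequences.

- *The cost of reducing fan-in.* For fixed $k$, the cost is $\Omega((n/\log n)^{\lfloor (k-1)/2\rfloor})$. The Hrubeš–Pudlák exponent is therefore optimal for $k=3$, and the optimal exponent grows linearly in $k$ (Theorem 5.2).
- *Hierarchy.* Fan-in $2j-1$ is polynomially stronger than fan-in $j$ for every fixed $j\ge2$. Every unbounded fan-in is superpolynomially stronger than fan-in two (Corollary 5.3 and Theorem 5.4).
- *Aggregating criteria.* Some monotone preference functions on $[m]^d$ need $\Omega((\log m/\log\log m)^{\lfloor(d-1)/2\rfloor})$ pairwise merges (Proposition 5.5).

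## 2 Related work

Pudlák (1997) and Haken and Cook (1999) proved exponential lower bounds for monotone real circuits. Jukna (1999) gave a criterion that also covers larger fan-in, and Garg et al. (2018) derived lower bounds from resolution width. Applied to a function of $k$ bits, these results separate fan-in $k$ from fan-in two by a function of $k$ alone. Such a gap is at most $O(k2^k)$, the size of a disjunctive normal form. It is therefore constant for fixed $k$, and polynomial for $k=O(\log n)$. Our gap is $n^{\Omega(k)}$ for all $3\le k\le n^{1/5}$ and large $n$.

The closest work is Hrubeš and Pudlák (2018), whose simulation we state as Theorem 3.1. They also characterize these circuits by dag-like communication protocols, with fan-in corresponding to the degree of the protocol. Folwarczný (2022) proves related degree reductions for other protocols. Those results are upper bounds on the cost of a simulation, and ours is a lower bound.

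Our hard function is random, but ordinary counting does not apply to it. Rosenbloom (1997) showed that every slice function has a monotone real circuit of linear size, so small circuits already compute doubly exponentially many functions. We count rounded circuits instead.

Several ingredients of the proof have earlier sources. Replacing gates one at a time by simpler surrogates is the method of approximations of Razborov (1985). Boxes of equal volume and different aspect ratios are a standard hard instance in range searching (Chazelle, 1990; see also Pătraşcu, 2011). Passing samples of sorted lists to neighboring lists is borrowed from fractional cascading (Chazelle and Guibas, 1986). The final union bound is an Occam argument in the sense of Blumer et al. (1987).

## 3 Model overview

We write $[m]=\{1,\dots,m\}$ and take logarithms in base two. A function is *monotone* if it is non-decreasing in each argument.

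### 3.1 Monotone real circuits

A *circuit of fan-in $k$* is a nonempty sequence of gates. Each gate applies a monotone function $\mathbb R^j\to\mathbb R$, with $j\le k$, to inputs or earlier gates. The last gate is the output. The *size* is the number of gates.

For monotone $f:\{0,1\}^n\to\{0,1\}$, let $\mathrm{size}_k(f)$ be the least size of a circuit of fan-in $k$ that computes $f$. The cost of reducing fan-in is
$$\Gamma_k(n)=\max_f\ \frac{\mathrm{size}_2(f)}{\mathrm{size}_k(f)}.$$
We use one external result, and only for upper bounds on this cost.

**Theorem 3.1** (Hrubeš and Pudlák, 2018). For every fixed $k\ge2$, we have $\Gamma_k(n)=O(n^{k-2})$.

### 3.2 Points and boxes

Fix integers $D\ge2$ and $L\ge2D$, and set
$$b=\lceil 20D^2\log L\rceil,\qquad \lambda=2^b,\qquad M=\lambda^L,\qquad H=\binom{L-1}{D-1}.$$
A *letter* is a string of $b$ bits. A *point* $z=(z_1,\dots,z_D)$ consists of $D$ words of $L$ letters each. We also read each word as a binary integer. Let $Z$ be the set of points.

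A *shape* is a vector $\sigma$ of $D$ positive integers with sum $L$. There are $H$ shapes. A *box* of shape $\sigma$ is a tuple $e=(e_1,\dots,e_D)$ in which $e_i$ is a word of $\sigma_i$ letters. We identify it with the set of points $z$ such that $e_i$ is a prefix of $z_i$ for every $i$. The boxes of one shape partition $Z$ into $M$ equal parts. We write $z[\sigma]$ for the part containing $z$.

Our circuits read *features* of a box $e$. The same definitions apply to a point, regarded as a one-element set.

- For $i\in[D]$, $t\in[Lb]$ and $c\in\{0,1\}$, the *bit feature* $x_{i,t,c}(e)$ is $1$ if some $z\in e$ has bit $t$ of $z_i$ equal to $c$, and is $0$ otherwise. There are $n_0=2DLb$ bit features.
- The $2D$ *endpoint features* are $\max_{z\in e}z_i$ and $-\min_{z\in e}z_i$, for $i\in[D]$.

Every feature $u$ has two properties:

**(F1)** $u(z)\le u(e)$ whenever $z\in e$.

**(F2)** There is an index $i$ such that, on boxes, $u(e)$ depends only on $e_i$.

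A circuit whose inputs are features *separates* $P\subseteq Z$ if its output is at least $1$ on every point of $P$, and less than $1$ on every box disjoint from $P$.

## 4 Problems with two-input gates

Two-input gates can separate $P$ by running one test for each shape, as we will see in Proposition 5.1. A single gate can store an enormous table, and all the tests concern the same set. So we ask: *can two-input gates share work between shapes?*

**Theorem 4.1.** For all $D\ge2$ and $L\ge2D$, there is a set $P\subseteq Z$ such that every circuit of fan-in two that separates $P$ has size at least
$$4^{-D}\binom{L-1}{D-1}.$$

In fixed dimension, sharing can thus save only a constant factor. The theorem places no restriction on depth, on fan-out, or on the regularity of the gates. The full proof is in Appendix A.

*Proof sketch.* Call the $\lambda$ boxes that differ only in the last letter of one word a *line*. At each gate and for each line, we keep a short list of quantiles of the gate's values. We round the value of each box down into these lists.

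To evaluate the next gate $G$, we must compare $G(\tau,\tau')$ with $\theta$, for three list entries $\tau,\tau',\theta$. We make only comparisons in which two of the three lists are constant along a common line. For each pair of entries from these two lists, monotonicity describes the comparison by a cutoff on the third entry. The rounded circuit therefore has a description much shorter than one bit per box. This is where we need fan-in two.

Before rounding, a box has at least the value of every point in it. Rounding may destroy this inequality. If it does so for two boxes through the same point, their rounding intervals overlap. This is unlikely, because each of two distinct shapes reads a letter that the other ignores. We deduce that, at most points, each gate destroys the inequality for at most $4^D$ shapes.

If the circuit is small, some shape survives at most points. Its rounded version then specifies a set that contains $P$, covers at most half of $Z$, and has a short description. A random $P$ lies in no such set. ∎

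## 5 Our construction and the resulting separations

### 5.1 Overview of the construction

A single monotone gate with $2q-1$ inputs, followed by a comparison, can decide whether a $q$-dimensional box is empty. The gate reads all endpoints except the last lower endpoint. It returns the largest last coordinate among the points of $P$ that satisfy those constraints.

Once the lengths of $D-q$ words are fixed, their prefixes can be attached to the front of the first word. This leaves a $q$-dimensional problem. We run one test for each choice of these lengths.

**Proposition 5.1.** For every $P\subseteq Z$ and $q\in[D]$, there is a circuit of fan-in $\max(2,2q-1)$ and size at most $n_0+3DL^{D-q}$ that separates $P$. It reads only the bit features, and it computes a monotone function $\{0,1\}^{n_0}\to\{0,1\}$.

### 5.2 Theoretical guarantees

Comparing Proposition 5.1 with Theorem 4.1 gives our main result.

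**Theorem 5.2.** Fix $k\ge3$ and let $\kappa=\lfloor(k-1)/2\rfloor$. There is a constant $c_k>0$ such that the following hold for all sufficiently large $n$.

(a) Some monotone $f:\{0,1\}^n\to\{0,1\}$ satisfies
$$\mathrm{size}_k(f)\le2n\qquad\text{and}\qquad \mathrm{size}_2(f)\ge c_k(n/\log n)^{\kappa+1}.$$

(b) $\Gamma_k(n)\ge c_k(n/\log n)^{\kappa}$.

Together with Theorem 3.1, part (b) gives
$$\Omega(n/\log n)\le\Gamma_3(n)\le O(n).$$
The gain from wider gates also does not stop at any fixed fan-in.

**Corollary 5.3.** For every fixed $j\ge2$, there are monotone functions $f:\{0,1\}^n\to\{0,1\}$ with $\mathrm{size}_{2j-1}(f)\le2n$ and $\mathrm{size}_j(f)=\Omega(n^2/\log^jn)$.

Since Theorem 4.1 is explicit in $D$, we may let the fan-in grow with $n$.

**Theorem 5.4.** For all $k\ge3$ and $n\ge2$, some monotone $f:\{0,1\}^n\to\{0,1\}$ satisfies $\mathrm{size}_k(f)\le2n$ and
$$\mathrm{size}_2(f)\ge\left(\frac{n}{1344\,k^4\log n}\right)^{\lfloor(k-1)/2\rfloor}.$$
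Consequently, polynomial-size circuits of fan-in $k(n)$ can always be replaced by polynomial-size circuits of fan-in two if and only if $k(n)$ is bounded.

Finally, we return to the setting of Kitch and Shah, in which $d$ criteria each receive a score in $[m]$.

**Proposition 5.5.** Fix $d\ge3$. There are monotone functions $f:[m]^d\to[0,1]$ for which every circuit of fan-in two that computes $f$ from the $d$ scores has size $\Omega((\log m/\log\log m)^{\lfloor(d-1)/2\rfloor})$.

The full proofs for this section are in Appendix B.

*Proof sketch.* With $q=\kappa+1$, Proposition 5.1 uses about $L^{D-q}$ gates of fan-in at most $k$. Theorem 4.1 requires about $L^{D-1}$ gates of fan-in two. The ratio is $L^\kappa$. For fixed $D$, we can take $L$ of order $n/\log n$ with $n$ bits, and of order $\log m/\log\log m$ with scores in $[m]$. ∎

## 6 Conclusion

Reducing the fan-in of a monotone real circuit has an unavoidable polynomial cost. For three-input gates the cost is $n^{1-o(1)}$, and in general its exponent is linear in the fan-in. Three questions remain.

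- *The exact cost.* Our bounds differ by a factor $\log n$ for $k=3$. For $k\ge4$, we locate the exponent only between $\lfloor(k-1)/2\rfloor$ and $k-2$.
- *Explicit functions.* Our set $P$ is random, so the wide gates have exponentially large tables. Does the separation hold for an explicit set?
- *Proof systems.* Is there a similar separation between semantic cutting planes with $k$ premises and with two premises? Our circuit separation does not by itself give one.

# Appendices

## A Supplementary material for Section 4

We first define the rounded circuit. We then state three lemmas about it, deduce Theorem 4.1, and prove the lemmas.

### A.1 Notation

Let $s$ be the largest integer smaller than $H/4^D$. If $s=0$, there is nothing to prove. Otherwise it suffices to rule out circuits with exactly $s$ gates, each having two arguments that may coincide. Smaller circuits can be padded with identity gates.

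The *nodes* of such a circuit are its gates and the features they read. There are at most $3s$ nodes. Each is a real function on points and boxes. We denote the output by $o$.

Set
$$\Lambda=L^D,\qquad K=\Lambda^6,\qquad \ell=\Lambda^{7D},\qquad V=HM/\lambda.$$
Since $L\ge2D\ge4$, $H\le L^{D-1}$ and $b\le21D^2\log L$, we have
$$16\le8D\le4^D\le\Lambda,\qquad sD4^D\le DH\le\Lambda,\qquad \lambda\ge\Lambda^{20D},\qquad \log M=Lb\le\Lambda^4.\tag{1}$$

**Lines.** For a box $e$ and $i\in[D]$, the *$i$-line* $\mathrm{line}_i(e)$ consists of the $\lambda$ boxes obtained by varying the last letter of $e_i$. For each $i$, the $i$-lines partition the boxes into $V$ classes. We write $\bar\imath=[D]\setminus\{i\}$. The symbols $S$ and $S'$ always denote *proper* subsets of $[D]$.

**Lists.** Choose $\alpha<\beta$ so that the values of all nodes on all points and boxes lie strictly between them. Clip the output of every gate to $[\alpha,\beta]$. This preserves monotonicity and changes none of those values.

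A *list* is a finite subset of $[\alpha,\beta]$ containing $\alpha$ and $\beta$. For a list $T$ and $y\in[\alpha,\beta]$, let $\lfloor y\rfloor_T$ be the largest entry that is at most $y$, and let $\lceil y\rceil_T$ be the smallest entry that is at least $y$. The *rounding interval* is
$$J_T(y)=\big(\lfloor y\rfloor_T,\ \lceil y\rceil_T\big],$$
which is empty if $y\in T$. We will use that
$$\lfloor y\rfloor_T<w\le y\quad\Longrightarrow\quad w\in J_T(y).\tag{2}$$

For a finite multiset $Y$ in $[\alpha,\beta]$, let $Q(Y)$ be the list consisting of $\alpha$, $\beta$ and every $\lceil\lambda/K\rceil$-th member of $Y$ in sorted order. It has two properties:

**(Q1)** $|Q(Y)|\le K|Y|/\lambda+2$.

**(Q2)** An open interval disjoint from $Q(Y)$ contains fewer than $\lambda/K$ members of $Y$.

### A.2 The rounded circuit

We process the nodes in order, features first. For each node $u$, we define a *rounded value* $\widehat u(e)$ for every box $e$, and a list $T_u^S(e)$ for every $S$ and $e$. We abbreviate
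$$u_S(e)=\lfloor\widehat u(e)\rfloor_{T_u^S(e)}.$$

**Features.** By (F2), a feature $u$ depends only on one word, say word $i_0$. Put $\widehat u=u$ and $T_u^{\bar\imath_0}(e)=\{\alpha,\beta\}$. For $i\ne i_0$, put $T_u^{\bar\imath}(e)=\{\alpha,u(e),\beta\}$.

**Gates.** Let $g=G(u,v)$. For all $S,S'$ and $i$, put
$$y_{S,S'}(e)=G\big(u_S(e),v_{S'}(e)\big),\qquad T_g^{\bar\imath}(e)=Q\Big(\big\{y_{S,S'}(e'):\ e'\in\mathrm{line}_i(e),\ S,S'\subsetneq[D]\big\}\Big),$$
where the braces denote a multiset. Call the triple $(S,S',i)$ *admissible* if
$$i\notin S\cap S'\qquad\text{or}\qquad S\cup S'\ne[D].$$
Define
$$\widehat g(e)=\max_{(S,S',i)\text{ admissible}}\ \lfloor y_{S,S'}(e)\rfloor_{T_g^{\bar\imath}(e)}.\tag{3}$$

**The remaining lists.** For every node $u$ and $|S|\le D-2$, define by downward induction on $|S|$
$$T_u^S(e)=\bigcup_{i\notin S}Q\Big(\biguplus_{e'\in\mathrm{line}_i(e)}T_u^{S\cup\{i\}}(e')\Big),\tag{4}$$
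where $\uplus$ denotes the union of multisets.

The construction has four basic properties.

**(R1)** *$u_S(e)\le\widehat u(e)\le u(e)$.* This follows by induction, since the gates are monotone and we always round down.

**(R2)** *For each $u$ and $e$, some $S$ has $u_S(e)=\widehat u(e)$.* Indeed, $\widehat u(e)$ belongs to one of the lists $T_u^{\bar\imath}(e)$.

**(R3)** *If $h\notin S$, then $T_u^S$ is constant on every $h$-line.* This is immediate for $|S|=D-1$. In (4), the term $i=h$ is constant on $h$-lines by definition. The other terms are constant on $h$-lines by induction.

**(R4)** *Every list has at most $\ell$ entries.* By (Q1), a list with $|S|=D-1$ has at most $2K4^D$ entries. Each use of (4) multiplies this bound by at most $2DK$. The final bound is at most $(8DK)^D$, which is at most $\ell$ by (1).

**Regular points.** To each node we attach the following *interval families*. Each assigns an interval to every box and has a *direction* $i$.

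- For every node $u$, every $S$ and every $i\in S$, take the family
$$e\mapsto J_{T_u^{S\setminus\{i\}}(e)}\big(u_S(e)\big).\tag{5}$$
- For every gate $g$ and every admissible $(S,S',i)$, take the family
$$e\mapsto J_{T_g^{\bar\imath}(e)}\big(y_{S,S'}(e)\big).\tag{6}$$

A node has at most $2D4^D$ families. A point $z$ is *irregular* if there are families $I,I'$ of the same node, with directions $i,j$, and shapes $\sigma,\sigma'$ such that
$$\sigma_i>\sigma'_i,\qquad \sigma'_j>\sigma_j,\qquad I(z[\sigma])\cap I'(z[\sigma'])\ne\emptyset.\tag{7}$$
Otherwise $z$ is *regular*. Let $B$ be the set of irregular points, and let $A$ be the set of boxes $e$ with $\widehat o(e)\ge1$.

### A.3 Proof of Theorem 4.1

**Lemma A.1.** For every circuit with $s$ gates, $|B|\le|Z|/4$.

**Lemma A.2.** For every circuit with $s$ gates and every regular point $z$, some shape $\sigma$ satisfies $\widehat o(z[\sigma])\ge o(z)$.

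**Lemma A.3.** As the circuit ranges over all circuits with $s$ gates, the pair $(A,B)$ takes at most $2^{M/\Lambda^5}$ values.

We deduce the theorem from these lemmas and prove them afterwards. Define the *container* of a circuit to be
$$C=B\cup\bigcup_{e\in A}e\ \subseteq Z.$$
Let $N=\lfloor M/(4H)\rfloor$, and let $P$ consist of $N$ independent uniform points of $Z$.

Suppose that a circuit with $s$ gates separates $P$. Every $e\in A$ has $o(e)\ge1$ by (R1), so it meets $P$. Each point lies in $H$ boxes, so $|A|\le NH\le M/4$. Each box contains a $1/M$ fraction of $Z$. Lemma A.1 now gives $|C|\le|Z|/2$.

Moreover, $P\subseteq C$. An irregular point of $P$ lies in $B$. A regular point $p\in P$ has $o(p)\ge1$, so it lies in a box of $A$ by Lemma A.2.

A fixed set of size at most $|Z|/2$ contains $P$ with probability at most $2^{-N}$. By Lemma A.3, the probability that some circuit with $s$ gates separates $P$ is at most $2^{M/\Lambda^5-N}$. By (1), we have $N\ge M/(8H)>M/\Lambda^5$, so this probability is less than $1$. ∎

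### A.4 Proofs of the lemmas

*Proof of Lemma A.1.* We first show that, for a family $I$ of direction $i$ and any real $w$,
$$\text{at most $\lambda/K$ boxes $e$ of any $i$-line satisfy } w\in I(e).\tag{8}$$
In both (5) and (6), the list $T$ used for rounding is constant on the line, by (R3). The numbers being rounded, one for each box of the line, form a sub-multiset of a multiset $Y$ with $Q(Y)\subseteq T$. For (6) this is the definition of $T_g^{\bar\imath}$. For (5) it is the term $i$ of (4), applied to $S\setminus\{i\}$.

If $w\in J_T(y)$, then $y$ lies strictly between the two consecutive entries $t,t'$ of $T$ with $t<w\le t'$. These entries depend only on $w$, and $(t,t')$ is disjoint from $Q(Y)$. Thus (Q2) gives (8).

Now fix $I,I',\sigma,\sigma'$ satisfying the first two conditions of (7), and draw $z$ uniformly. If two intervals of the form $(l,r]$ intersect, then the right endpoint of one lies in the other.

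Condition on all letters of $z$ except letter number $\sigma_i$ of word $i$. Since $\sigma'_i<\sigma_i$, this fixes $z[\sigma']$, while $z[\sigma]$ is uniform on an $i$-line. By (8), the probability that $I'(z[\sigma'])$ is nonempty and has its right endpoint in $I(z[\sigma])$ is at most $1/K$. The symmetric event has the same bound, using direction $j$. So the two intervals intersect with probability at most $2/K$.

A union bound over nodes, pairs of families and pairs of shapes, together with (1), gives
$$\frac{|B|}{|Z|}\le3s\,(2D4^D)^2H^2\cdot\frac2K=\frac{24\,(s4^D)\,4^D(DH)^2}{K}\le\frac{24}{\Lambda^2}<\frac14.\qquad∎$$

*Proof of Lemma A.2.* Fix a regular point $z$. Call a shape $\sigma$ *good at $u$* if $\widehat u(z[\sigma])\ge u(z)$. By (F1), every shape is good at every feature.

If $\sigma$ is good at $u$, then by (R2) some $S$ satisfies $u_S(z[\sigma])\ge u(z)$. Choose such a set that is minimal under inclusion, and call it $S_u(\sigma)$.

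**Step 1.** *Suppose that $\sigma,\sigma'$ are good at $u$ and $S_u(\sigma)=S_u(\sigma')=S$. Then there are no $i,j\in S$ with $\sigma_i>\sigma'_i$ and $\sigma'_j>\sigma_j$.*

Suppose that such $i,j$ exist, and write $e=z[\sigma]$. By (R1) and the minimality of $S$,
$$\lfloor u_S(e)\rfloor_{T_u^{S\setminus\{i\}}(e)}\ \le\ u_{S\setminus\{i\}}(e)\ <\ u(z)\ \le\ u_S(e).$$
By (2), the number $u(z)$ lies in the interval that family (5) for $(S,i)$ assigns to $z[\sigma]$. In the same way, it lies in the interval that family (5) for $(S,j)$ assigns to $z[\sigma']$. Hence (7) holds, which contradicts the regularity of $z$.

**Step 2.** *For a gate $g=G(u,v)$, at most $4^D$ shapes are good at $u$ and $v$ but not at $g$.*

Otherwise two such shapes $\sigma\ne\sigma'$ satisfy $S_u(\sigma)=S_u(\sigma')=S$ and $S_v(\sigma)=S_v(\sigma')=S'$. Since both shapes have sum $L$, there are $i,j$ with $\sigma_i>\sigma'_i$ and $\sigma'_j>\sigma_j$.

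The triple $(S,S',i)$ is admissible. If it were not, we would have $i\in S\cap S'$ and $j\in[D]=S\cup S'$. One of $S,S'$ would then contain both $i$ and $j$, contrary to Step 1. By symmetry, $(S,S',j)$ is also admissible.

Write $e=z[\sigma]$. Using (3), the fact that $\sigma$ is not good at $g$, and the monotonicity of $G$, we obtain
$$\lfloor y_{S,S'}(e)\rfloor_{T_g^{\bar\imath}(e)}\ \le\ \widehat g(e)\ <\ g(z)=G(u(z),v(z))\ \le\ y_{S,S'}(e).$$
By (2), the number $g(z)$ lies in the interval that family (6) for $(S,S',i)$ assigns to $z[\sigma]$. In the same way, it lies in the interval that family (6) for $(S,S',j)$ assigns to $z[\sigma']$. This again contradicts regularity.

**Step 3.** If a shape is not good at the output, then there is a first gate at which it is not good. By Step 2, there are at most $s4^D<H$ such shapes. Some shape is therefore good at the output. ∎

*Proof of Lemma A.3.* Let $\mathcal T$ be the set consisting of $1$ and all entries of all lists. We name each element of $\mathcal T$ by its rank. We make a *record* of the circuit, consisting of the following integers.

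1. *Wiring.* We record the two arguments of each gate. This takes $2s$ integers.

2. *Lists.* We record the rank of $1$ and the ranks of the entries of every list, padded to length $\ell$. By (R3), for each $u$ and $S$ it suffices to record one list per $h$-line, for a fixed $h\notin S$. This takes at most $1+3s2^DV\ell$ integers.

3. *Cutoffs.* Consider a gate $g=G(u,v)$ and an admissible triple $(S,S',i)$. We wish to know, for every box $e$, the value of
$$\operatorname{sign}\big(G(\tau,\tau')-\theta\big)\qquad\text{for }\tau\in T_u^S(e),\quad \tau'\in T_v^{S'}(e),\quad \theta\in T_g^{\bar\imath}(e).\tag{9}$$
By admissibility, two of the three sets $S,S',\bar\imath$ omit a common index $h$. Fix such a pair and such an $h$, depending only on the triple. By (R3), the two corresponding lists are constant on $h$-lines.

   Take an $h$-line and one entry from each of these two lists. Let the third argument in (9) range over all of $\mathcal T$. The sign is non-decreasing in $\tau$ and $\tau'$, and non-increasing in $\theta$. As a function of the third argument, it is therefore determined by the number of negative values and the number of zero values. We record these two integers. Over all gates, triples, lines and pairs of entries, this takes at most $2sD4^DV\ell^2$ integers.

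**The record determines $(A,B)$.** We show by induction that it determines the rank of $\widehat u(e)$ for every node $u$ and box $e$. Together with the lists, this gives the rank of every $u_S(e)$ and the ranks of the endpoints in (5).

For a feature depending on word $i_0$, the value $\widehat u(e)$ is the middle entry of $T_u^{\bar\imath}(e)$ for any $i\ne i_0$.

For a gate and an admissible triple, we know the ranks of $\tau=u_S(e)$ and $\tau'=v_{S'}(e)$ by induction. The cutoffs give the sign (9) for every $\theta\in T_g^{\bar\imath}(e)$. This determines the ranks of both roundings of $y_{S,S'}(e)$, which are the endpoints in (6). By (3), it also determines the rank of $\widehat g(e)$.

Membership in $A$ compares $\widehat o(e)$ with $1$, and condition (7) compares endpoints of intervals. All these numbers are in $\mathcal T$ and have known ranks. So the record determines $A$ and $B$.

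**The number of records.** By (1), the number of integers in a record is at most
$$4sD4^DV\ell^2\ \le\ 4\Lambda\cdot\frac{\Lambda M}{\Lambda^{20D}}\cdot\Lambda^{14D}\ \le\ M\Lambda^{3-6D}\ \le\ M/\Lambda^9.$$
In particular, $|\mathcal T|<M$. The number of features and gates is $2D(Lb+1)+s$, which is also less than $M$. So every recorded integer can be taken from $\{0,\dots,M-1\}$.

The wiring determines the format of the rest of the record. After padding to a common length, there are at most $M^{M/\Lambda^9}\le2^{M/\Lambda^5}$ records, where we used $\log M\le\Lambda^4$. ∎

## B Supplementary material for Section 5

### B.1 Proof of Proposition 5.1

For $i\in[D]$ and $t\in[Lb]$, compute
$$U_{i,t}=2U_{i,t-1}+x_{i,t,1},\qquad W_{i,t}=2W_{i,t-1}+x_{i,t,0}-1,$$
with $U_{i,0}=W_{i,0}=0$. This takes $n_0$ monotone gates of fan-in at most two. On a box or a point, $U_{i,t}$ is the largest value of the first $t$ bits of word $i$, and $-W_{i,t}$ is the smallest.

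Fix $\rho=(\rho_{q+1},\dots,\rho_D)\in[L]^{D-q}$. We define a map $\pi_\rho:Z\to\mathbb Z_{\ge0}^q$. Its first coordinate is the integer obtained by concatenating the first $\rho_i$ letters of $z_i$, for $i=q+1,\dots,D$, followed by all of $z_1$. Its other coordinates are $z_2,\dots,z_q$.

Let $r_j$ be obtained from the $j$-th coordinate of $\pi_\rho$ by substituting $x_{i,t,1}$ for bit $t$ of word $i$. Let $l_j$ be obtained by substituting $1-x_{i,t,0}$ instead. Then $r_1$ is a positive linear combination of $D-q+1$ of the numbers $U_{i,t}$, and $-l_1$ is the same combination of the $W_{i,t}$. Together they take $2(D-q)$ two-input gates. For $j\ge2$, the numbers $r_j=U_{j,Lb}$ and $-l_j=W_{j,Lb}$ are already available.

Next, apply the gate
$$F_\rho=\max\big\{w_q:\ w\in\pi_\rho(P),\ \ l_j\le w_j\le r_j\text{ for }j<q,\ \ w_q\le r_q\big\},\tag{10}$$
with $\max\emptyset=-1$. It is a monotone function of the $2q-1$ real arguments $r_1,-l_1,\dots,r_{q-1},-l_{q-1},r_q$.

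One more gate computes $f_\rho=\mathbf 1[F_\rho-l_q\ge0]$. Since $l_q\ge0$, we have $f_\rho=1$ exactly when some $p\in P$ satisfies $l\le\pi_\rho(p)\le r$ in every coordinate. The output of the circuit is $f=\min_\rho f_\rho$. It is a monotone Boolean function, and the number of gates is at most
$$n_0+\big(2(D-q)+3\big)L^{D-q}\le n_0+3DL^{D-q}.$$

On a point $p\in P$, we have $l=r=\pi_\rho(p)$ for every $\rho$, so $f=1$. On a box $e$ of shape $\sigma$, take $\rho=(\sigma_{q+1},\dots,\sigma_D)$. Then $l\le\pi_\rho(z)\le r$ holds exactly when $z\in e$. If $e$ is disjoint from $P$, this gives $f_\rho=0$ and hence $f=0$. ∎

### B.2 Proof of Theorem 5.2

Let $2\le q\le D$ and $n\ge n_0$. Take the set $P$ from Theorem 4.1 and the function $f$ from Proposition 5.1. Add $n-n_0$ variables that $f$ ignores. Any circuit computing $f$ separates $P$, once we feed an arbitrary bit feature to these extra variables. Therefore
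$$\mathrm{size}_{2q-1}(f)\le n_0+3DL^{D-q},\qquad \mathrm{size}_2(f)\ge4^{-D}\binom{L-1}{D-1}.\tag{11}$$

Set $q=\kappa+1$, so that $2q-1\le k$. For fixed $D$, let $L$ be the largest integer with $n_0=2DLb\le n$. Then $L=\Theta(n/\log n)$, and $L\ge2D$ for large $n$.

**Proof of part (a).** Take $D=\kappa+2$. By (11), we have $\mathrm{size}_k(f)\le n_0+3DL\le2n$ and $\mathrm{size}_2(f)=\Omega(L^{\kappa+1})$.

**Proof of part (b).** Take $D=\kappa+3$. By (11), we have $\mathrm{size}_k(f)\le n+3DL^2=O(L^2)$ and $\mathrm{size}_2(f)=\Omega(L^{\kappa+2})$. The ratio is $\Omega(L^\kappa)$. ∎

### B.3 Proof of Corollary 5.3

Apply Theorem 5.2(a) with $k=2j-1$. This gives $f$ with $\mathrm{size}_{2j-1}(f)\le2n$ and $\mathrm{size}_2(f)=\Omega((n/\log n)^j)$. By Theorem 3.1,
$$\mathrm{size}_j(f)=\Omega\big(\mathrm{size}_2(f)/n^{j-2}\big)=\Omega(n^2/\log^jn).\qquad∎$$

### B.4 Proof of Theorem 5.4

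Let $\kappa=\lfloor(k-1)/2\rfloor$, and take
$$q=D=\kappa+1\le k,\qquad L=\left\lfloor\frac{n}{42D^3\log n}\right\rfloor.$$
If $L<2D$, then $n<84k^4\log n$. The claimed lower bound is then less than $1$, and $f=x_1$ suffices.

Otherwise $n_0\le42D^3L\log L\le n$, so (11) applies. It gives $\mathrm{size}_k(f)\le n_0+3D\le2n$. We also have $L-1\ge(L+1)/2\ge n/(84k^3\log n)$ and $4^{\kappa+1}\le16^\kappa$. Hence
$$\mathrm{size}_2(f)\ge4^{-(\kappa+1)}\binom{L-1}{\kappa}\ge\left(\frac{L-1}{16\kappa}\right)^{\kappa}\ge\left(\frac{n}{1344\,k^4\log n}\right)^{\kappa}.$$

If $k(n)$ is bounded, Theorem 3.1 gives a polynomial simulation. If $k(n)$ is unbounded, apply the bound above with $k'=\min(k(n),\lfloor n^{1/5}\rfloor)$ whenever $k'\ge3$. The base is at least $n^{1/6}$ for large $n$, and the exponent is unbounded. The resulting functions have circuits of fan-in $k(n)$ and linear size, while $\mathrm{size}_2$ is not bounded by any polynomial. ∎

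### B.5 Proof of Proposition 5.5

Take $q=D=\lfloor(d+1)/2\rfloor$. Let $L$ be the largest integer with $2^{Lb}\le m$, so that $L=\Theta(\log m/\log\log m)$. Let $P$ be the set from Theorem 4.1.

Since $q=D$, there is a single gate $F$ in (10). Its $2D-1\le d$ arguments are endpoint features, and so is $-l_D$. Each argument ranges over at most $m$ consecutive integers. Shift the arguments into $[m]$, rescale the output into $[0,1]$, and ignore any remaining criterion. This defines a monotone function $f:[m]^d\to[0,1]$.

A circuit of fan-in two for $f$ becomes a circuit that separates $P$ after we add $2D-1$ gates for the shifts and one gate for the comparison with $l_D$. By Theorem 4.1, its size is at least
$$4^{-D}\binom{L-1}{D-1}-2D=\Omega(L^{D-1}).$$
Since $D-1=\lfloor(d-1)/2\rfloor$, this is the claimed bound. ∎
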